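\documentclass{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage{parskip}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\setenumerate{label=(\roman*),itemsep=3pt,topsep=3pt}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\SP}{\mathrm{sp}}
\newcommand{\TE}{\mathrm{te}}
\newcommand{\jb}[1]{\langle #1\rangle}
\newcommand{\fm}{\mathfrak{m}}
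\newcommand{\fv}{\mathfrak{v}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Cov}{Cov}

\title{Space-time variations of the stochastic wave equation\\ under arbitrary sampling frequencies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A stochastic wave equation on $\R^d$ with Riesz noise is observed at equidistant times and at equidistant points of a line. The second-order space-time variation is shown to satisfy a central limit theorem whenever the number of observations diverges, with no condition on the step sizes. The order of its variance and of its total variation distance to the normal law is determined for every such grid. Correlations along the light cone slow down the square-root rate by up to a power for $d=1$ and by up to a logarithm for $d=2$, and leave it intact for $d\geq3$. A necessary and sufficient condition is given for the known Gaussian limits under unbalanced sampling. Under balanced sampling the asymptotic variance is computed. For $d=1$ it is discontinuous exactly at the rational Courant numbers. Asymptotically normal estimators and confidence sets for the wave speed follow in all regimes.

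\smallskip
\noindent\textit{Keywords:} Stochastic wave equation, Box increments, Central limit theorem, Berry--Esseen bounds, Courant number
\end{abstract}

\section{Introduction}
We study inference on the wave speed $\vartheta>0$ in
\begin{equation}\label{eq:SPDE}
\begin{cases}
\partial_{tt}^2u(t,x)=\vartheta\Delta u(t,x)+\dot W_\beta(t,x),\quad t\geq0,\quad x\in\R^d,\\
u(0,\cdot)=\partial_tu(0,\cdot)\equiv0.
\end{cases}
\end{equation}
The Gaussian noise is white in time and has the spatial spectral measure $(2\pi)^{-d}|\omega|^{\beta-d}\dd\omega$ with known $\beta$. Either $\beta\in(0,2\wedge d)$, which is Riesz noise, or $\beta=d=1$, which is space-time white noise. For a unit vector $\rho\in\R^d$ and step sizes $\delta,\lambda>0$, the data are
\begin{equation}\label{eq:grid}
u(t_i,x_k),\qquad t_i=\delta i,\quad x_k=\lambda k\rho,\qquad i=0,\dots,m+1,\quad k=0,\dots,n+1.
\end{equation}

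The wave speed has been estimated from spectral measurements by Liu and Lototsky \cite{LL}, and from local measurements by Ziebell \cite{Z} and Tiepner and Ziebell \cite{TZ}. For point observations in dimension one, Markussen \cite{M} developed likelihood methods and Assaad, Gamain and Tudor \cite{AGT} used quadratic variations in one variable. Shevchenko \cite{S} proved a central limit theorem for rectangular increments under fractional-white noise. Two-parameter increments have recently been used to estimate the noise level of non-linear equations consistently, see Rang and Wang \cite{RW} and Li and Wang \cite{LW}. For the heat equation, the influence of the shape of the grid on space-time variations was worked out by Hildebrandt and Trabs \cite{HT}.

The closest earlier work is that of Tiepner, Trabs and Ziebell \cite{TTZ}. They introduced the sum $\bV$ of the $nm$ squared box increments of \eqref{eq:grid}, of second order in each variable. Put $\alpha=\delta/\lambda$. Their Theorem 5.7 is a central limit theorem for $\bV$ with rate $\sqrt{nm}$. It requires $\alpha\to\infty$ or $\alpha\to0$, together with
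\begin{equation}\label{eq:old}
\frac nm\to0,\qquad\frac{\alpha\vee\alpha^{-1}}{(nm)^{1/4}}\to\infty,\qquad\text{and, if $d=1$,}\quad\sqrt\vartheta\alpha\geq2n\ \text{ or }\ \frac1{\sqrt\vartheta\alpha}\geq2m,\text{ respectively.}
\end{equation}
This excludes comparable step sizes. For $d=1$ it also excludes every sequence of grids that becomes dense in a fixed rectangle.

We remove all of these conditions. The answer is expressed through the Courant number $a$ and two quantities derived from it,
\begin{equation}\label{eq:abN}
a\coloneqq\sqrt\vartheta\,\delta/\lambda,\qquad b\coloneqq a\vee a^{-1},\qquad N\coloneqq\min\{n,\,m,\,am,\,n/a\}.
\end{equation}
Up to rounding, $N$ is the number of steps of the coarser variable that a characteristic can make inside the observation window. Set
\begin{equation}\label{eq:R}
R_2\coloneqq\begin{cases}1+N,&d=1,\\1+b^{-1}\log(1+N),&d=2,\\1,&d\geq3,\end{cases}
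\qquad
R_3\coloneqq\begin{cases}(1+N)^2,&d=1,\\1+b^{-3/2}N^{1/2},&d=2,\\1,&d\geq3.\end{cases}
\end{equation}
Our main result is that, for all $n,m\geq1$ and $\delta,\lambda,\vartheta>0$,
\begin{equation}\label{eq:intro}
\frac{\V(\bV)}{\E[\bV]^2}\asymp\frac{R_2}{nm},\qquad
d_{\mathrm{TV}}\bigg(\frac{\bV-\E[\bV]}{\sqrt{\V(\bV)}},\,\mathcal N(0,1)\bigg)\asymp\frac{R_3}{R_2^{3/2}\sqrt{nm}}\lesssim\frac1{\sqrt{n\vee m}},
\end{equation}
with constants depending only on $\beta$ and $d$. Asymptotic normality therefore needs only $nm\to\infty$, but the rate is $\sqrt{nm/R_2}$ and can be much slower than $\sqrt{nm}$.

We then identify the asymptotic variance. If $\alpha\to\infty$ or $\alpha\to0$, the centred variation has the Gaussian limit found in \cite{TTZ} if and only if $\limsup N\leq1$ for $d=1$, if and only if $\log(1+N)=o(b)$ for $d=2$, and always for $d\geq3$. For fixed $\alpha$ we obtain explicit constants, which in dimensions one and two involve the arithmetic nature of $a$. Finally, we construct a method-of-moments estimator that is asymptotically normal with rate $\sqrt{nm/R_2}$ along every sequence of grids with $nm\to\infty$.

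Section~\ref{sec:model} describes the covariance of the solution near the light cone. Section~\ref{sec:var} contains \eqref{eq:intro}, Section~\ref{sec:regimes} the asymptotic variances and Section~\ref{sec:est} the statistical consequences. These sections explain the arguments briefly, and the full proofs are in Section~\ref{sec:proofs}.

\paragraph*{Notation}
We write $f\lesssim g$ or $f=\mathcal O(g)$ if $|f|\leq Cg$, and $f\asymp g$ if $f\lesssim g\lesssim f$. Unless stated otherwise, $C$ depends only on $\beta$, $d$ and the orders of differentiation or decay involved. The relation $f\sim g$ means $f/g\to1$. We put $\jb{x}=1+|x|$ and
\[
h\coloneqq2-\beta\in(0,2),\qquad s\coloneqq\min\{(d-1)/2,\,1\}.
\]
Let $(c_{-2},\dots,c_2)=(1,-4,6,-4,1)$ and $c_p=0$ for $|p|>2$. The fourth difference is $Df(z)=\sum_pc_pf(z+p)$, and a subscript on $D$ names the variable. Its symbol is $S(r)=\sum_pc_pe^{\ii pr}=16\sin^4(r/2)$. The area of the unit sphere of $\R^d$ is $\sigma_{d-1}$, and $U$ is the first coordinate of a uniform point on this sphere, a random sign if $d=1$. We set $J(x)=\E[\cos(xU)]$. The variance is denoted by $\V$, the Schatten $p$-norm of a matrix by $\|\cdot\|_p$ and its spectral norm by $\|\cdot\|_{\mathrm{op}}$.

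\section{The SPDE model}\label{sec:model}
By Dalang \cite{D}, equation \eqref{eq:SPDE} has a centred Gaussian random field solution. Its covariance is (see also \cite[Proposition 2.1]{TTZ})
\begin{equation}\label{eq:dalang}
\E[u(t,x)u(t',x')]=\frac1{(2\pi)^d\vartheta}\int_0^{t\wedge t'}\!\!\int_{\R^d}\cos((x-x')\cdot\omega)\frac{\sin(\sqrt\vartheta(t-v)|\omega|)\sin(\sqrt\vartheta(t'-v)|\omega|)}{|\omega|^{d+h}}\dd\omega\dd v.
\end{equation}
We rewrite it in terms of one homogeneous function. With $C_h=\int_0^\infty(1-\cos r)r^{-1-h}\dd r$, define for $\tau,x\in\R$
\begin{equation}\label{eq:KL}
\begin{aligned}
K(\tau,x)&\coloneqq\int_0^\infty\big(\cos(\tau r)J(xr)-1\big)r^{-1-h}\dd r=-C_h\E\big[|\tau+xU|^h\big],\\
L(\tau,x)&\coloneqq\int_0^\tau K(v,x)\dd v=-\frac{C_h}{h+1}\E\big[(\tau+xU)|\tau+xU|^h\big].
\end{aligned}
\end{equation}
The second equalities use the symmetry of $U$. The function $K$ is even in each variable. The relevant scale factors are
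\begin{equation}\label{eq:kappa}
\varpi\coloneqq\frac{\sigma_{d-1}}{2(2\pi)^d},\qquad\kappa\coloneqq\frac{\varpi\delta\lambda^h}\vartheta,\qquad
\bar\kappa\coloneqq\kappa(a\wedge1)^h=\begin{cases}\varpi\delta\lambda^{2-\beta}\vartheta^{-1},&a\geq1,\\\varpi\delta^{3-\beta}\vartheta^{-\beta/2},&a<1.\end{cases}
\end{equation}

\begin{proposition}\label{prop:cov}
For integers $i,j\geq0$ and $k,l$,
\[
\E[u(t_i,x_k)u(t_j,x_l)]=\kappa\Big((i\wedge j)K(a(i-j),k-l)+\frac{L(a|i-j|,k-l)-L(a(i+j),k-l)}{2a}\Big).
\]
\end{proposition}

The covariances of the box increments are governed by the fourth differences of $K$ in space and in time,
\[
G_\SP(y,z)\coloneqq(D_xK)(y,z),\qquad G_\TE(y,z)\coloneqq(D_\tau K)(z,y).
\]
Both are even in each variable, and in both the difference acts on $z$. They are concentrated near the light cone $|z|=|y|$. For $d\leq2$ their profile across the cone is
\begin{equation}\label{eq:psi}
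\psi(w)\coloneqq\eta_d\int_0^\infty S(r)\cos\big(wr-\tfrac{\pi s}2\big)r^{-1-h-s}\dd r,\qquad\eta_1=\tfrac12,\quad\eta_2=(2\pi)^{-1/2}.
\end{equation}

\begin{lemma}\label{lem:kernel}
Let $G\in\{G_\SP,G_\TE\}$.
\begin{enumerate}
\item $K$ is smooth on $\{|\tau|\neq|x|\}$, and $|\partial_\tau^p\partial_x^qK(\tau,x)|\lesssim\big||\tau|-|x|\big|^{h-p-q}$ for $p+q\geq2$.
\item For all $y,z\in\R$,
\[
|G(y,z)|\lesssim\jb{y}^{-s}\jb{|z|-|y|}^{h+s-4}\leq\jb{y}^{-s}\jb{|z|-|y|}^{-1-\beta}.
\]
\item If $d\leq2$, then $|\psi(w)|\lesssim\jb{w}^{-1-\beta}$ and
\[
\sup_{w\geq-y}\jb{w}\big|y^sG(y,y+w)-\psi(\pm w)\big|\to0,\qquad y\to\infty,
\]
with the sign $+$ for $G_\SP$ and $-$ for $G_\TE$.
\item If $d\leq2$, then $\inf_{x\in\R}\sum_{z\in\Z}\psi(z+x)^2>0$.
\end{enumerate}
\end{lemma}

The lemma rests on the classical dispersive estimate for frequency-localised waves. The dimension enters our results through the factor $\jb{y}^{-s}$, whose square is summable only for $d\geq3$.

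\section{Space-time variation}\label{sec:var}
As in \cite{TTZ}, put $\bI_{\SP,k}(t)=u(t,x_{k+1})-2u(t,x_k)+u(t,x_{k-1})$ and
\[
\bI_{i,k}\coloneqq\bI_{\SP,k}(t_{i+1})-2\bI_{\SP,k}(t_i)+\bI_{\SP,k}(t_{i-1}),\qquad\bV\coloneqq\sum_{i=1}^m\sum_{k=1}^n\bI_{i,k}^2.
\]
All statements of this section hold for arbitrary $n,m\geq1$ and $\delta,\lambda,\vartheta>0$. The stationary part of the covariance of the increments is
\begin{equation}\label{eq:gamma}
\gamma_a(j,k)\coloneqq\sum_pc_pG_\SP(a(j+p),k)=\int_0^\infty S(ar)\cos(jar)\,\E[S(rU)\cos(krU)]\,r^{-1-h}\dd r.
\end{equation}

\begin{lemma}\label{lem:box}
For $1\leq i,j\leq m$ we have
\[
\Cov(\bI_{i,k},\bI_{j,l})=\kappa\,(i\wedge j)\,\gamma_a(i-j,k-l)+\bar\kappa\,\mathcal E(i,j,k-l),
\]
where $|\mathcal E(i,j,k)|\lesssim1$ and $\sum_{j=1}^m\sum_{k\in\Z}|\mathcal E(i,j,k)|\lesssim m$.
\end{lemma}

The decomposition with a bounded remainder is \cite[Lemma 5.1]{TTZ}. The new point is the bound on the sum. Summing the pointwise bound would give $nm$ instead of $m$, and this loss is what leads to the condition $n/m\to0$ in the analysis of the fluctuations there.

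\begin{proposition}\label{prop:mean}
We have $\V(\bI_{i,k})\asymp\bar\kappa i$ and
\[
\E[\bV]=\tfrac12\kappa\gamma_a(0,0)\,nm(m+1)+\mathcal O(\bar\kappa nm),\qquad\E[\bV]\asymp\bar\kappa nm^2.
\]
\end{proposition}

For the variance we use the Fej\'er-type weights of \cite{TTZ},
\[
w_{\SP,k}\coloneqq(1-|k|/n)_+,\qquad w_{\TE,j}\coloneqq m^{-3}\sum_{1\leq i\leq m-|j|}i^2.
\]

\begin{proposition}\label{prop:var}
With $R_2$ and $R_3$ from \eqref{eq:R},
\[
\V(\bV)\asymp\bar\kappa^2nm^3R_2,\qquad\E\big[(\bV-\E[\bV])^3\big]\asymp\bar\kappa^3nm^4R_3.
\]
Moreover,
\begin{equation}\label{eq:fejer}
2\kappa^2nm^3\sum_{j,k\in\Z}w_{\TE,j}w_{\SP,k}\gamma_a(j,k)^2=\big(1+\mathcal O(m^{-1/2})\big)\V(\bV).
\end{equation}
\end{proposition}

The upper bounds come from summing Lemma~\ref{lem:kernel}(ii) along the light cone. The lower bounds are proved in the frequency domain. There all contributions are non-negative, so it suffices to look near the dispersion relation. The two moments determine the distance to the normal law, by the optimal fourth moment theorem of Nourdin and Peccati \cite{NP}.

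\begin{theorem}\label{thm:main}
For all $n,m\geq1$ and $\delta,\lambda,\vartheta>0$,
\[
d_{\mathrm{TV}}\bigg(\frac{\bV-\E[\bV]}{\sqrt{\V(\bV)}},\,\mathcal N(0,1)\bigg)\asymp\frac{R_3}{R_2^{3/2}\sqrt{nm}}\lesssim\frac1{\sqrt{n\vee m}}.
\]
Along any sequence of grids and wave speeds, the standardised variation converges in distribution to $\mathcal N(0,1)$ if and only if $nm\to\infty$.
\end{theorem}

\begin{remark}
Fix $\vartheta$ and take $\delta=1/m$ and $\lambda=1/n$, so that $N\asymp n\wedge m$ with constants depending on $\vartheta$. For $d=1$ the rate $\sqrt{nm/R_2}$ is of order $\sqrt{n\vee m}$, however the two sample sizes are related. For $n=m\geq2$ we obtain the following orders.
\[
\begin{array}{l|ccc}
&d=1&d=2&d\geq3\\\hline
\sqrt{\V(\bV)}/\E[\bV]&n^{-1/2}&n^{-1}(\log n)^{1/2}&n^{-1}\\
d_{\mathrm{TV}}&n^{-1/2}&n^{-1/2}(\log n)^{-3/2}&n^{-1}
\end{array}
\]
For $d\leq2$ the squared increments thus have long memory along the two characteristic directions. Quadratic forms of stationary Gaussian fields with directional long memory were studied by Lavancier and Philippe \cite{LP}.
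\end{remark}

\section{Sampling regimes}\label{sec:regimes}
In this section $\vartheta$ is fixed and $n,m\to\infty$ at arbitrary relative speed. We begin with unbalanced sampling. With the constants of Table~\ref{tab}, which are the box constants of \cite{TTZ}, put
\[
\big(\widetilde\bV,\,C_\E,\,C_\V\big)\coloneqq\begin{cases}
\Big(\dfrac{\delta^{-1}\lambda^{\beta-2}}{nm^2}\bV,\ \dfrac{C_{\SP,\E}}\vartheta,\ \dfrac{C_{\SP,\V}}{\vartheta^2}\Big),&\alpha\to\infty,\\[8pt]
\Big(\dfrac{\delta^{\beta-3}}{nm^2}\bV,\ \dfrac{C_{\TE,\E}}{\vartheta^{\beta/2}},\ \dfrac{C_{\TE,\V}}{\vartheta^\beta}\Big),&\alpha\to0.
\end{cases}
\]

\begin{theorem}\label{thm:unbalanced}
Let $\alpha\to\infty$ or $\alpha\to0$. The convergence
\begin{equation}\label{eq:cltold}
\sqrt{nm}\big(\widetilde\bV-\E[\widetilde\bV]\big)\xrightarrow{d}\mathcal N(0,C_\V)
\end{equation}
always holds for $d\geq3$. For $d\leq2$ it holds if and only if
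\begin{equation}\label{eq:iff}
\limsup N\leq1\quad(d=1),\qquad b^{-1}\log(1+N)\to0\quad(d=2).
\end{equation}
In every dimension, $\E[\widetilde\bV]=C_\E\big(1+\mathcal O(m^{-1}+b^{-2-\beta})\big)$.
\end{theorem}

\begin{remark}
The conditions \eqref{eq:old} imply \eqref{eq:iff} and $\sqrt{nm}(m^{-1}+b^{-2-\beta})\to0$, so that \cite[Theorem 5.7]{TTZ} is a special case. The last condition in \eqref{eq:old} amounts to $N\leq1/2$. It is therefore necessary for \eqref{eq:cltold} up to the factor two. It was already pointed out in \cite[Remark 5.6]{TTZ} that the convergence of the variance needs no conditions for $d\geq3$ and weaker ones for $d=2$.
\end{remark}

We turn to balanced sampling, where $\alpha$ and hence $a$ are fixed. For $d\leq2$ let $\Psi_a(w)\coloneqq\sum_pc_p\psi(w-ap)$ and
\[
Q(a)\coloneqq\begin{cases}\displaystyle\int_\R\Psi_a(w)^2\dd w,&a\text{ irrational},\\[8pt]
\displaystyle\frac1q\sum_{z\in\Z}\Psi_a(z/q)^2,&a\text{ rational with reduced denominator }q.\end{cases}
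\]

\begin{theorem}\label{thm:balanced}
Let $\alpha\in(0,\infty)$ be fixed and put
\[
v_{n,m}\coloneqq\begin{cases}
\dfrac83Q(a)\displaystyle\int_0^\infty\Big(1-\frac tm\Big)_+^3\Big(1-\frac{at}n\Big)_+\dd t,&d=1,\\[8pt]
\dfrac8{3a}Q(a)\log(n\wedge m),&d=2,\\[8pt]
\dfrac23\displaystyle\sum_{j,k\in\Z}\gamma_a(j,k)^2,&d\geq3.
\end{cases}
\]
The number $Q(a)$ for $d\leq2$ and the series for $d\geq3$ are finite and positive, and
\[
\V(\bV)\sim\kappa^2nm^3v_{n,m},\qquad\frac{\bV-\E[\bV]}{\kappa\sqrt{nm^3v_{n,m}}}\xrightarrow{d}\mathcal N(0,1).
\]
For $d=1$ the function $Q$ is continuous at every irrational and discontinuous at every rational $a>0$.
\end{theorem}

The arithmetic enters for the following reason. After $j$ time steps, a characteristic that starts at a grid point misses the grid by $aj\bmod1$. For $d\leq2$ large $j$ dominate the variance, so the empirical distribution of these offsets appears in the limit.

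\begin{remark}
For $\beta=d=1$, the function $\Psi_1$ interpolates linearly the values $\frac\pi2(0,-1,6,-15,20,-15,6,-1,0)$ at $-4,\dots,4$ and vanishes outside $[-4,4]$. Hence $Q(1)=231\pi^2$, whereas $Q(a)\to88\pi^2$ as $a\to1$ through irrational values.
\end{remark}

\section{Wave speed estimation}\label{sec:est}
Let $\vartheta$ lie in the interior of a known compact interval $\Theta\subset(0,\infty)$. In this section constants may also depend on $\Theta$. Write $\fm(\vartheta)$ and $\fv(\vartheta)$ for the mean and the variance of $\bV$. By Proposition~\ref{prop:cov}, both are finite expressions in $K$ and $L$. To avoid conditions on the bias, we match the exact first moment and define
\begin{equation}\label{eq:est}
\hat\vartheta\coloneqq\operatorname*{arg\,min}_{\vartheta'\in\Theta}|\bV-\fm(\vartheta')|.
\end{equation}

\begin{proposition}\label{prop:mono}
There is $\alpha_*>1$, depending only on $\beta$, $d$ and $\Theta$, with the following property. For all $n,m\geq1$ and $\alpha\notin(1/\alpha_*,\alpha_*)$, the function $\fm$ is continuously differentiable on $\Theta$ and
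\[
-2\leq\vartheta'\fm'(\vartheta')/\fm(\vartheta')\leq-\beta/4,\qquad\vartheta'\in\Theta.
\]
\end{proposition}

Monotonicity can fail in the remaining range. For $\beta=d=1$, \eqref{eq:KL} gives $\gamma_a(0,0)=\pi(28a-8)$ for $a\in[1/2,1]$. The leading term of $\fm$ is proportional to $a^{-2}\gamma_a(0,0)$ and so has a local maximum at $a=4/7$.

If $\alpha\in(1/\alpha_*,\alpha_*)$, we therefore thin the grid before computing $\bV$, $\fm$, $\fv$ and $\hat\vartheta$. If $m\geq n$ we keep the times whose index is a multiple of $\lceil\alpha_*^2\rceil$, and otherwise we do the same in space. The new ratio lies outside $(1/\alpha_*,\alpha_*)$, while $nm$ and $R_2$ change by bounded factors once $n\vee m$ is large.

\begin{corollary}\label{cor:est}
Along every sequence of grids with $nm\to\infty$,
\[
\frac{|\fm'(\vartheta)|}{\sqrt{\fv(\vartheta)}}\,(\hat\vartheta-\vartheta)\xrightarrow{d}\mathcal N(0,1),\qquad\text{where}\quad\frac{|\fm'(\vartheta)|}{\sqrt{\fv(\vartheta)}}\asymp\sqrt{\frac{nm}{R_2}}.
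\]
In particular, the rate is always $\sqrt{nm}$ for $d\geq3$. In the setting of Theorem~\ref{thm:unbalanced}, whenever \eqref{eq:cltold} holds, $\sqrt{nm}(\hat\vartheta-\vartheta)$ has the asymptotic variance $\vartheta^2C_{\SP,\V}/C_{\SP,\E}^2$ for $\alpha\to\infty$ and $4\vartheta^2C_{\TE,\V}/(\beta C_{\TE,\E})^2$ for $\alpha\to0$.
\end{corollary}

\begin{remark}
\begin{enumerate}
\item[]
\item The discontinuity of $Q$ is an obstacle to plug-in confidence intervals. One can use instead the set $\{\vartheta'\in\Theta:|\bV-\fm(\vartheta')|\leq z\sqrt{\fv(\vartheta')}\}$ for a normal quantile $z$. By Theorem~\ref{thm:main}, its coverage error is $\mathcal O((n\vee m)^{-1/2})$, uniformly in $\vartheta$, $\delta$ and $\lambda$. For fixed $z$ and large $nm$, its diameter is $\mathcal O(\sqrt{R_2/(nm)})$ by \eqref{eq:intro} and Proposition~\ref{prop:mono}.
\item Our lower bounds concern the statistic $\bV$. We do not claim that $\sqrt{nm/R_2}$ is the minimax rate of the experiment \eqref{eq:grid}.
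\end{enumerate}
\end{remark}

\section{Proofs and auxiliary results}\label{sec:proofs}
The cases $a\geq1$ and $a<1$ differ by an exchange of space and time. To treat them together, we write $\ell$ for the lag in the coarser variable and $z$ for the lag in the finer one, with the conventions of Table~\ref{tab}. The homogeneity of $K$ gives in both cases
\begin{equation}\label{eq:gbar}
\bar\gamma(\ell,z)\coloneqq\frac{\gamma_a(j,k)}{(a\wedge1)^h}=\sum_pc_pG(b(\ell+p),z),\qquad N=\min\{A,B/b\}.
\end{equation}

\begin{table}[h!]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|l|l}
&$a\geq1$&$a<1$\\\hline
Lags $(\ell,z)$&$(j,k)$&$(k,j)$\\
Sample sizes $(A,B)$&$(m,n)$&$(n,m)$\\
Weights $(w_{\mathrm c},w_{\mathrm f})$&$(w_\TE,w_\SP)$&$(w_\SP,w_\TE)$\\
Kernel $G$&$G_\SP$&$G_\TE$\\
Expected value&$C_{\SP,\E}\coloneqq3\varpi G_\SP(0,0)$&$C_{\TE,\E}\coloneqq3\varpi G_\TE(0,0)$\\
Variance&$C_{\SP,\V}\coloneqq\frac{140}3\varpi^2\sum_{z\in\Z}G_\SP(0,z)^2$&$C_{\TE,\V}\coloneqq\frac{140}3\varpi^2\sum_{z\in\Z}G_\TE(0,z)^2$
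\end{tabular}
\caption{Coarse and fine coordinates, and the constants for unbalanced sampling.}\label{tab}
\end{table}

\subsection{Proofs for Section~\ref{sec:model}}
\begin{proof}[Proof of Proposition~\ref{prop:cov}]
In \eqref{eq:dalang} replace $v$ by $\delta v$ and $\omega$ by $\omega/\lambda$, and pass to polar coordinates. This gives
\begin{equation}\label{eq:polar}
\E[u(t_i,x_k)u(t_j,x_l)]=2\kappa\int_0^\infty\!\!\int_0^\infty J((k-l)r)\sin((i-v)_+ar)\sin((j-v)_+ar)\,r^{-1-h}\dd r\dd v.
\end{equation}
By the product formula for sines, the right-hand side equals
\[
\kappa\int_0^{i\wedge j}\big(K(a(i-j),k-l)-K(a(i+j-2v),k-l)\big)\dd v.
\]
Integrating in $v$ yields the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:kernel}]
\emph{Step 1 (Dyadic decomposition).} The function $J$ and all its derivatives are bounded. By the asymptotics of Bessel functions \cite[Chapter VIII]{St}, we have for $x\geq1$
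\[
J(x)=\operatorname{Re}\big(e^{\ii x}\mathcal A(x)\big),\qquad|\mathcal A^{(q)}(x)|\lesssim x^{-(d-1)/2-q},\quad q\geq0.
\]
For $d\leq2$ we have in addition $\mathcal A(x)=2\eta_dx^{-s}e^{-\ii\pi s/2}(1+\mathcal O(1/x))$. For $d=1$ simply $\mathcal A\equiv1$.

Choose $0\leq\chi\in C_c^\infty((1/2,2))$ with $\sum_\mu\chi(r/\mu)=1$ for $r>0$, where $\mu$ runs through $2^\Z$. Put
\[
\Phi(\tau,x)=\int_0^\infty\chi(r)\cos(\tau r)J(xr)r^{-1-h}\dd r.
\]
Then, locally uniformly,
\begin{equation}\label{eq:dyadic}
K(\tau,x)=\sum_\mu\mu^{-h}\big(\Phi(\mu\tau,\mu x)-\Phi(0,0)\big).
\end{equation}
Let $M\geq0$. Repeated integration by parts in $r$ bounds every derivative of $\Phi$ by a multiple of $\jb\tau^{-M}$ if $|x|\leq2$, and by a multiple of $|x|^{-s}\jb{|\tau|-|x|}^{-M}$ if $|x|\geq2$. Since $\jb{|\tau|+|x|}\leq2\jb x\jb{|\tau|-|x|}$ and $M$ is arbitrary,
\begin{equation}\label{eq:disp}
|\partial_\tau^p\partial_x^q\Phi(\tau,x)|\lesssim\jb{|\tau|+|x|}^{-s}\jb{|\tau|-|x|}^{-M},\qquad p,q\geq0.
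\end{equation}
If $p+q\geq2>h$ and $M$ is large, then $\sum_\mu\mu^{p+q-h}\jb{\mu w}^{-M}\lesssim|w|^{h-p-q}$. Differentiating \eqref{eq:dyadic} term by term proves (i).

\emph{Step 2 (Proof of (ii)).} Let $G_\mu$ be the contribution of the $\mu$-th term of \eqref{eq:dyadic} to $G$, and let $w=|z|-|y|$. For $\mu\leq1$ we bound the fourth difference by the fourth derivative, and for $\mu>1$ by the values of the function. From \eqref{eq:disp} and $\jb{\mu y}\geq(\mu\wedge1)\jb y$ we get
\begin{equation}\label{eq:Gmu}
\jb y^s|G_\mu(y,z)|\lesssim\begin{cases}\mu^{4-h-s}\jb{\mu w}^{-4},&\mu\leq1,\\\mu^{-h}\jb w^{-4},&\mu>1.\end{cases}
\end{equation}
As $1+\beta\leq4-h-s<4$, summation over $\mu$ gives (ii).

\emph{Step 3 (Proof of (iii)).} For $r$ in a compact subset of $(0,\infty)$ and $x\to\infty$,
\[
\cos(\tau r)J(xr)=\eta_d(xr)^{-s}\Big(\cos\big((x-\tau)r-\tfrac{\pi s}2\big)+\cos\big((x+\tau)r-\tfrac{\pi s}2\big)+o(1)\Big).
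\]
We insert $(\tau,x)=(y,y+w+p)$ for $G_\SP$ and $(\tau,x)=(y+w+p,y)$ for $G_\TE$. The second cosine does not contribute in the limit, by the Riemann--Lebesgue lemma. Summing against $c_p$, we find for fixed $\mu$
\[
y^sG_\mu(y,y+w)\to\eta_d\int_0^\infty\chi(r/\mu)S(r)\cos\big(\pm wr-\tfrac{\pi s}2\big)r^{-1-h-s}\dd r,
\]
locally uniformly in $w$. By \eqref{eq:Gmu} we may sum over $\mu$. Thus $y^sG(y,y+w)\to\psi(\pm w)$ locally uniformly. By (ii), $|y^sG(y,y+w)|\lesssim\jb w^{-1-\beta}$ for $w\geq-y$. The limit inherits this bound, and the weighted uniform convergence follows.

\emph{Step 4 (Proof of (iv)).} The sum is continuous and periodic in $x$, so it suffices to show that it never vanishes. We have $\psi(w)=\int_\R e^{\ii wr}\phi(r)\dd r$ with
\[
\phi(r)=\tfrac12\eta_dS(r)|r|^{-1-h-s}e^{-\ii\sgn(r)\pi s/2}.
\]
Both $\psi$ and $\phi$ are continuous and decay with a power greater than one. Poisson summation therefore gives
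\[
\sum_{z\in\Z}\psi(z+x)e^{-\ii\xi(z+x)}=2\pi\sum_{q\in\Z}\phi(\xi+2\pi q)e^{2\pi\ii qx}.
\]
Divide by the periodic factor $S(\xi)$ and let $\xi\downarrow0$. The term $q=0$ diverges, while the sum of the other terms stays bounded. Hence $\psi(z+x)\neq0$ for some $z$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:var}}
\begin{proof}[Proof of Lemma~\ref{lem:box}]
\emph{Step 1 (The remainder).} Taking second differences in both $i$ and $j$ maps $f(i\pm j)$ to $Df(i\pm j)$, and it maps $(i+j)f(i-j)$ to $(i+j)Df(i-j)$. We apply this to Proposition~\ref{prop:cov}, writing $i\wedge j=(i+j)/2-|i-j|/2$. The result is the stated decomposition with
\begin{equation}\label{eq:rem}
(a\wedge1)^h\mathcal E(i,j,k)=(D_xT_a)(|i-j|,k)+(D_xH_a)(i+j,k),
\end{equation}
where
\[
T_a(z,x)=\frac12\sum_pc_p\Big((z-|z+p|)K(a(z+p),x)+\frac{L(a|z+p|,x)}a\Big),\qquad
H_a(z,x)=-\frac1{2a}\sum_pc_pL(a(z+p),x).
\]
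We need $T_a$ for integers $0\leq z\leq2m$ and $H_a$ for integers $2\leq z\leq2m$. It suffices to show that $D_xT_a$ and $D_xH_a$ are $\mathcal O((a\wedge1)^h)$, and that their absolute sums over these $z$ and all $k\in\Z$ are $\mathcal O(m(a\wedge1)^h)$.

Put $f_0(x)=|x|^h$ and $f_1(x)=x|x|^h$. Since $\sum_pc_pp^q=0$ for $q\leq3$, Taylor's formula gives
\begin{equation}\label{eq:taylor}
|Df_0(x)|\lesssim\jb x^{h-4},\qquad|Df_1(x)|+\Big|\sum_ppc_pf_0(x+p)\Big|\lesssim\jb x^{h-3}.
\end{equation}
As $h-3<-1$, these bounds are uniformly summable over all translates of $\Z$.

\emph{Step 2 ($a\geq1$).} By \eqref{eq:KL},
\begin{equation}\label{eq:DxKL}
|D_xK(\tau,k)|\lesssim\E|Df_0(k+\tau/U)|,\qquad|D_xL(\tau,k)|\lesssim\E|Df_1(k+\tau/U)|.
\end{equation}
Since $\big|z-|z+p|\big|\leq2$, it follows that $\sum_k(|D_xT_a|+|D_xH_a|)(z,k)\lesssim1$ for each $z$. This gives both bounds.

\emph{Step 3 ($a<1$).} By homogeneity, $T_a(z,k)=a^hT_1(z,bk)$ and $H_a(z,k)=a^hH_1(z,bk)$.

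First let $2\leq z\leq2m$. Then $z-|z+p|=-p$, and \eqref{eq:taylor} yields
\[
|T_1(z,y)|+|H_1(z,y)|\lesssim\E\big[\jb{z+yU}^{h-3}\big].
\]
The sum of this over $z$ is $\mathcal O(1)$ for every $y$. If $|y|\geq8m$, only values $K(\tau,y)$ with $|\tau|\leq|y|/2$ are involved. Both functions are then bounded by a multiple of $\sup_{|\tau|\leq|y|/2}|\partial_\tau^3K(\tau,y)|\lesssim|y|^{h-3}$, by Lemma~\ref{lem:kernel}(i). Hence
\[
\sum_{k\in\Z}\sum_{z=2}^{2m}(|T_1|+|H_1|)(z,bk)\lesssim\#\{k:b|k|<8m\}+m\sum_{k\geq1}(bk)^{h-3}\lesssim m.
\]
Taking the fourth difference in $k$ changes these bounds by a constant factor.

Now let $z\in\{0,1\}$. Then $T_1(z,y)$ is a fixed bounded linear functional of $K(\cdot,y)\in C([-3,3])$. This functional annihilates constants, so we may replace $K(\tau,y)$ by $K(\tau,y)-K(0,y)$. By \eqref{eq:KL} and $|J|\leq1$, this difference is at most $C_h|\tau|^h$ in modulus. For $|y|\geq6$ we also use Taylor's formula in $\tau$, the evenness of $K$ and Lemma~\ref{lem:kernel}(i). We obtain
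\begin{equation}\label{eq:T01}
|T_1(z,y)|\lesssim1\quad(y\in\R),\qquad|\partial_y^qT_1(z,y)|\lesssim|y|^{h-2-q}\quad(|y|\geq6,\ q\geq0).
\end{equation}
For $|k|\geq8$ the fourth difference of $k\mapsto T_1(z,bk)$ is therefore $\mathcal O(b^4(b|k|)^{h-6})=\mathcal O(k^{-4})$. This completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mean}]
The expansion and the upper bounds follow from Lemma~\ref{lem:box}, since $|\bar\gamma|\lesssim1$ by Lemma~\ref{lem:kernel}(ii). For the lower bound, let $\varphi_i(v,\xi)$ be the second difference of $i\mapsto\sin((i-v)_+\xi)$. By \eqref{eq:polar},
\[
\V(\bI_{i,k})=2\kappa\int_0^\infty\E[S(rU)]\int_0^\infty\varphi_i(v,ar)^2\dd v\ r^{-1-h}\dd r.
\]
We have $\varphi_i^2=S(\xi)\sin^2((i-v)\xi)$ for $v\in[0,i-1]$ and $\varphi_i^2=\sin^2((i+1-v)\xi)$ for $v\in[i,i+1]$. For $\xi\geq1$, the integral of $v\mapsto\sin^2(v\xi)$ over any unit interval is at least $(1-\sin1)/2$. Thus $\int\varphi_i(v,\xi)^2\dd v\gtrsim iS(\xi)$ for $\xi\geq1$. After rescaling $r$ in the case $a<1$, we get
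\[
\frac{\V(\bI_{i,k})}{\bar\kappa i}\gtrsim\begin{cases}\int_1^\infty S(br)\E[S(rU)]r^{-1-h}\dd r,&a\geq1,\\[2pt]\int_1^\infty S(r)\E[S(brU)]r^{-1-h}\dd r,&a<1.\end{cases}
\]
Both integrals are positive and continuous in $b\in[1,\infty)$. They have positive limits as $b\to\infty$ by the Riemann--Lebesgue lemma, because $S$ has mean $6$ and $U\neq0$ almost surely. Hence they are bounded away from zero.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:var}]
Let $\bar\kappa\Sigma$ be the covariance matrix of the $nm$ increments. Then
\[
\V(\bV)=2\bar\kappa^2\|\Sigma\|_2^2,\qquad\E[(\bV-\E[\bV])^3]=8\bar\kappa^3\|\Sigma\|_3^3.
\]
We must show that $\|\Sigma\|_p^p\asymp nm^{p+1}R_p$ for $p\in\{2,3\}$.

\emph{Step 1 (Controlling the remainder).} By Lemma~\ref{lem:box}, $\Sigma=\Sigma_0+\Sigma_1$, where $\Sigma_0$ has the entries $(i\wedge j)\bar\gamma$ and $\Sigma_1$ has the entries $\mathcal E$. The matrix $\Sigma_0$ is positive semidefinite by \eqref{eq:gamma} and Schur's product theorem. The symmetric matrix $\Sigma_1$ has bounded entries and absolute row sums $\mathcal O(m)$. Therefore
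\begin{equation}\label{eq:S1}
\|\Sigma_1\|_{\mathrm{op}}\lesssim m,\qquad\|\Sigma_1\|_2^2\lesssim nm^2,\qquad\|\Sigma_1\|_3^3\lesssim nm^3.
\end{equation}
On the other hand, $\tr\Sigma^p$ is at least the sum of the $p$-th powers of the diagonal entries of $\Sigma$. By Proposition~\ref{prop:mean},
\begin{equation}\label{eq:diag}
\|\Sigma\|_p^p\gtrsim nm^{p+1}.
\end{equation}
It follows that $\|\Sigma_0\|_p=(1+\mathcal O(m^{-1/p}))\|\Sigma\|_p$. For $p=2$ this is \eqref{eq:fejer}, after grouping the entries of $\Sigma_0$ by their lags.

In view of \eqref{eq:S1} and \eqref{eq:diag}, two things remain. We need $\tr\Sigma_0^p\lesssim nm^{p+1}R_p$ in general, and the reverse inequality when $d\leq2$ and $N\geq100$. In all other cases $R_p\lesssim1$.

\emph{Step 2 (Upper bound).} Put $g_\ell=\sum_{|z|<B}|G(b\ell,z)|$. By Lemma~\ref{lem:kernel}(ii),
\begin{equation}\label{eq:g}
g_\ell\lesssim\jb{b\ell}^{-s}\quad\text{for all }\ell,\qquad g_\ell\lesssim B(b\ell)^{h-4}\lesssim(b\ell)^{-1-\beta}\quad\text{if }b\ell\geq4B/3.
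\end{equation}
If $2N<\ell\leq A+1$, then $N=B/b$ and the second bound applies. Hence, for $q\in\{3/2,2\}$,
\begin{equation}\label{eq:gsum}
\sum_{\ell=1}^{A+1}g_\ell^q\lesssim\sum_{1\leq\ell\leq2N}(b\ell)^{-sq}+b^{-1}.
\end{equation}
Let $e_\ell=\sum_{|z|<B}|\bar\gamma(\ell,z)|$ for $|\ell|<A$, and $e_\ell=0$ otherwise. By \eqref{eq:gbar} and \eqref{eq:gsum}, $\sum_\ell e_\ell^q\lesssim1+\sum_{1\leq\ell\leq2N}(b\ell)^{-sq}$. Inserting $s=0$, $1/2$ and $1$ gives
\[
\sum_\ell e_\ell^2\lesssim R_2,\qquad\Big(\sum_\ell e_\ell^{3/2}\Big)^2\lesssim R_3.
\]
Since $i\wedge j\leq m$, we have $\tr\Sigma_0^2\leq nm^3\sum_\ell e_\ell^2$. For the third power we use Young's convolution inequality, as in the treatment of third cumulants in \cite{BBNP}:
\[
\tr\Sigma_0^3\leq nm^4\sum_{\ell,\ell'}e_\ell e_{\ell'}e_{\ell+\ell'}\leq nm^4\Big(\sum_\ell e_\ell^{3/2}\Big)^2.
\]

\emph{Step 3 (Reduction to Fej\'er means).} Let $d\leq2$ and $N\geq100$. Restrict $\Sigma_0$ to the indices $i>m/2$. There the matrix $(i\wedge j-m/2)_{i,j}$ is positive semidefinite. By Schur's theorem the restriction dominates $(m/2)\Gamma$, where $\Gamma$ is the matrix with entries $\bar\gamma$ on the smaller rectangle. Thus $\tr\Sigma_0^p\geq(m/2)^p\tr\Gamma^p$. For the rest of the proof, $A$, $B$ and $N=\min\{A,B/b\}$ refer to the smaller rectangle. They have changed by a factor of at most two, and all three are at least $50$.

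By \eqref{eq:gamma}, $\bar\gamma(\ell,z)=\int_{\R^2}e^{\ii(\ell\theta+z\zeta)}S(\theta)S(\zeta)\,\nu(\mathrm d\theta,\mathrm d\zeta)$. Here $\nu$ is the image of the measure $\frac12|r|^{-1-h}\dd r\,\mathbb P(U\in\mathrm dx)$ on $\R\times[-1,1]$ under
\[
(\theta,\zeta)=(br,rx)\quad\text{if }a\geq1,\qquad(\theta,\zeta)=(brx,r)\quad\text{if }a<1.
\]
Let $F_A(\theta)=A^{-1}|\sum_{\ell=1}^Ae^{\ii\ell\theta}|^2$ be the Fej\'er kernel. The quadratic form of $\Gamma$ at the unit vector $(AB)^{-1/2}(e^{\ii(\ell\theta_0+z\zeta_0)})_{\ell,z}$ equals
\[
f(\theta_0,\zeta_0)=\int F_A(\theta-\theta_0)F_B(\zeta-\zeta_0)S(\theta)S(\zeta)\,\nu(\mathrm d\theta,\mathrm d\zeta).
\]
By Jensen's inequality, $f^p$ is at most the quadratic form of $\Gamma^p$ at the same vector. Averaging over the torus gives
\begin{equation}\label{eq:jensen}
\tr\Gamma^p\geq\frac{AB}{(2\pi)^2}\int_{(\R/2\pi\Z)^2}f^p.
\end{equation}

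\emph{Step 4 (Lower bound).} Let $\epsilon=1$ if $a\geq1$ and $\epsilon=-1$ if $a<1$. We consider the points
\[
\zeta_0\in\mathcal Z\coloneqq\{\zeta\in[\pi/2,3\pi/2]:\cos(b\zeta)\leq0\},\qquad\theta_0=b\zeta_0+\epsilon v,\quad v\in[0,1/2].
\]
The map $(\zeta_0,v)\mapsto(\theta_0,\zeta_0)$ into the torus is injective and preserves area. The set $\mathcal Z$ has measure at least $\pi/4$. Indeed, for $b\leq2$ it contains $[\pi/b,3\pi/(2b)]$, and for $b\geq2$ the range of $b\zeta$ contains $\lfloor b/2\rfloor$ full periods.

On the rectangle $\Pi=\{|\theta-\theta_0|\leq1/A,\ |\zeta-\zeta_0|\leq1/B\}$ we have $\zeta\in[1,5]$ and $\operatorname{dist}(\theta,2\pi\Z)\geq1$. So $S(\theta)S(\zeta)\gtrsim1$ there. As $F_A\gtrsim A$ on $[-1/A,1/A]$, this gives
\[
f(\theta_0,\zeta_0)\gtrsim AB\,\nu(\Pi).
\]

Let $d=1$. On $\Pi$, the measure $\nu$ dominates a constant multiple of $\mathrm d\zeta$ on the line $\theta=b\zeta$. In the variable $t=b(\zeta-\zeta_0)$, this line meets $\Pi$ in $\{|t|\leq b/B\}\cap\{|t-\epsilon v|\leq1/A\}$. If $v\leq1/N=\max\{1/A,b/B\}$, this set has length at least $\min\{1/A,b/B\}$. Hence
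\[
f(\theta_0,\zeta_0)\gtrsim ABb^{-1}\min\{1/A,b/B\}=N,\qquad\text{and so}\qquad\int f^p\gtrsim N^{p-1}.
\]

Let $d=2$ and $4/N\leq v\leq1/2$. On $\Pi$ the quantity $v'=\epsilon(\theta-b\zeta)$ satisfies $|v'-v|\leq2/N\leq v/2$. In both cases $v'=br(1-x)$. The points of $\Pi$ therefore correspond to $r\in[1,6]$ and $x\in(0,1)$ with $1-x\asymp v/b$. The density of $U$ is $\pi^{-1}(1-x^2)^{-1/2}$, and the Jacobian of $(r,x)\mapsto(\theta,\zeta)$ has modulus $br$. Thus $\nu$ has a density $\gtrsim b^{-1}(v/b)^{-1/2}$ on $\Pi$, and $f(\theta_0,\zeta_0)\gtrsim(bv)^{-1/2}$. Consequently,
\[
\int f^p\gtrsim\int_{4/N}^{1/2}(bv)^{-p/2}\dd v\gtrsim\begin{cases}b^{-1}\log(1+N),&p=2,\\b^{-3/2}N^{1/2},&p=3.\end{cases}
\]
In both dimensions, \eqref{eq:jensen} now gives $\tr\Sigma_0^p\gtrsim nm^{p+1}(R_p-1)$. Since $\|\Sigma\|_p\gtrsim\|\Sigma_0\|_p$ by Step 1, adding \eqref{eq:diag} yields $\|\Sigma\|_p^p\gtrsim nm^{p+1}R_p$.
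\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
After diagonalising $\Sigma$, the standardised variation has the form considered in Lemma~\ref{lem:TV}. By Proposition~\ref{prop:var}, its third moment is of exact order $R_3R_2^{-3/2}(nm)^{-1/2}$. This proves the two-sided estimate. Moreover, $R_3R_2^{-3/2}\lesssim\sqrt{1+N}\lesssim\sqrt{n\wedge m}$, which gives the last bound and the convergence for $nm\to\infty$. If $nm$ is bounded along a subsequence, the third moment stays away from zero there. By the result of \cite{NP} quoted in Section~\ref{sec:aux}, this rules out a standard normal limit.
\end{proof}

\subsection{Proofs for Section~\ref{sec:regimes}}
\begin{proof}[Proof of Theorem~\ref{thm:unbalanced}]
Here $A,B,b\to\infty$. By Lemma~\ref{lem:kernel}(ii), $\bar\gamma(0,0)=6G(0,0)+\mathcal O(b^{h-4})$, and $G(0,0)>0$ by \eqref{eq:KL}. The expansion of $\E[\widetilde\bV]$ thus follows from Proposition~\ref{prop:mean} and \eqref{eq:kappa}.

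\emph{Step 1 (The excess variance).} By Theorem~\ref{thm:main}, the convergence \eqref{eq:cltold} is equivalent to $nm\V(\widetilde\bV)\to C_\V$. By \eqref{eq:fejer}, this is in turn equivalent to
\[
W\coloneqq\sum_{\ell,z}w_{\mathrm c,\ell}w_{\mathrm f,z}\bar\gamma(\ell,z)^2\to\frac{70}3\sum_zG(0,z)^2.
\]
The weights satisfy $w_{\mathrm c,\ell}w_{\mathrm f,z}\to1/3$ for fixed $(\ell,z)$, and
\begin{equation}\label{eq:weights}
\tfrac13(1-|\ell|/A)_+^3\leq w_{\mathrm c,\ell}\leq(1-|\ell|/A)_+,\qquad\tfrac13(1-|z|/B)_+^3\leq w_{\mathrm f,z}\leq(1-|z|/B)_+.
\end{equation}
Write $\bar\gamma(\ell,z)=c_\ell G(0,z)+\gamma^*(\ell,z)$, where $\gamma^*(\ell,z)=\sum_{p\neq-\ell}c_pG(b(\ell+p),z)$. By Lemma~\ref{lem:kernel}(ii), $\gamma^*$ is bounded and tends to zero pointwise, and $G(0,\cdot)$ is summable. Dominated convergence and $\sum_\ell c_\ell^2=70$ give
\[
W=\frac{70}3\sum_zG(0,z)^2+W^*+o(1),\qquad W^*\coloneqq\sum_{\ell,z}w_{\mathrm c,\ell}w_{\mathrm f,z}\gamma^*(\ell,z)^2.
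\]
So \eqref{eq:cltold} holds if and only if $W^*\to0$.

\emph{Step 2 (Sufficiency).} We have
\[
W^*\lesssim\sum_{\ell=1}^{A+1}\sum_zw_{\mathrm f,z}G(b\ell,z)^2\leq\sum_{\ell=1}^{A+1}g_\ell^2.
\]
By \eqref{eq:gsum}, this is $\mathcal O(b^{-1})$ for $d\geq3$ and $\mathcal O(b^{-1}\log(1+N)+b^{-1})$ for $d=2$.

Let $d=1$ and $\limsup N\leq1$. Since $A\to\infty$, this means $\limsup B/b\leq1$. By \eqref{eq:g}, the terms $\ell\geq2$ contribute $o(1)$. For $\ell=1$ fix $\varepsilon\in(0,1)$. The indices $|z|>(1-\varepsilon)B$ contribute $\mathcal O(\varepsilon)$, by \eqref{eq:weights} and Lemma~\ref{lem:kernel}(ii). The other indices eventually satisfy $b-|z|\geq\varepsilon b/2$ and contribute $o(1)$. Hence $W^*\to0$.

\emph{Step 3 (Necessity).} Let $d\leq2$. By Lemma~\ref{lem:kernel}(iii) and (iv), there is a constant $M$ such that $\sum_{z\in\Z,\,|z-y|\leq M}G(y,z)^2\gtrsim y^{-2s}$ for all large $y$. For $\ell\geq1$, $|z-b\ell|\leq M$ and $b\geq2M$, part (ii) of the same lemma gives
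\[
\gamma^*(\ell,z)=(c_0+c_{-2\ell})G(b\ell,z)+\mathcal O\big((b\ell)^{-s}b^{-1}\big),\qquad c_0+c_{-2\ell}\in\{6,7\}.
\]
Fix $\varepsilon\in(0,1)$. For $\ell\leq(1-\varepsilon)N$ and these $z$, both weights are eventually bounded below by a positive constant depending on $\varepsilon$, by \eqref{eq:weights}. Thus, for some $c(\varepsilon)>0$, eventually
\[
W^*\geq c(\varepsilon)\sum_{1\leq\ell\leq(1-\varepsilon)N}(b\ell)^{1-d}.
\]
If $d=1$ and $\limsup N>1$, then for small $\varepsilon$ the sum is at least one infinitely often. If $d=2$ and $\varepsilon=1/2$, the sum equals $b^{-1}(\log(1+N)+\mathcal O(1))$. In both cases $W^*\to0$ forces \eqref{eq:iff}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:balanced}]
In this proof constants may depend on $a$. Put $W=\sum_{j,k}w_{\TE,j}w_{\SP,k}\gamma_a(j,k)^2$. By Proposition~\ref{prop:var}, $\V(\bV)\sim2\kappa^2nm^3W$ and eventually $W\asymp R_2$. We show that $2W=v_{n,m}+o(R_2)$. This implies the positivity of the constants and the asymptotics of the variance. The central limit theorem then follows from Theorem~\ref{thm:main}.

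\emph{Step 1 ($d\geq3$).} By \eqref{eq:gamma} and Lemma~\ref{lem:kernel}(ii), $\sum_k\gamma_a(j,k)^2\lesssim\jb j^{-2}$. Dominated convergence gives $W\to\frac13\sum_{j,k}\gamma_a(j,k)^2$.

\emph{Step 2 ($d\leq2$).} Now $R_2\asymp\sum_{1\leq j\leq n\wedge m}j^{1-d}\to\infty$. The function $P(x)=\sum_{k\in\Z}\Psi_a(k-x)^2$ is continuous and $1$-periodic. By \eqref{eq:gamma} and Lemma~\ref{lem:kernel}(iii), as $j\to\infty$ and uniformly in $k\geq0$,
\[
\gamma_a(j,k)=(aj)^{-s}\big(\Psi_a(k-aj)+o(1)\jb{k-aj}^{-1}\big).
\]
For $k\geq0$ we have $|w_{\SP,k}-(1-aj/n)_+|\leq|k-aj|/n$. Also $\Psi_a(w)^2\lesssim\jb w^{-2-2\beta}$, and $\gamma_a$ is even in $k$. Therefore, for $j\geq1$,
\[
\sum_kw_{\SP,k}\gamma_a(j,k)^2=2(aj)^{1-d}\big((1-aj/n)_+P(aj)+\mathcal O(\varepsilon_j+n^{-1})\big),
\]
with a null sequence $(\varepsilon_j)$ that does not depend on $n$ or $m$. We use this for $j\leq2n/a+2$. For larger $j$ the left-hand side is $\mathcal O(j^{-2})$ by Lemma~\ref{lem:kernel}(ii), and the term $j=0$ is $\mathcal O(1)$. Furthermore, $w_{\TE,j}=\frac13(1-|j|/m)^3+\mathcal O(1/m)$ for $|j|\leq m$, and $w_{\TE,j}=0$ otherwise. With $\Omega(t)=(1-t/m)_+^3(1-at/n)_+$ and evenness in $j$, we arrive at
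\[
W=\frac43\sum_{j\geq1}\pi_jP(aj)+o(R_2),\qquad\pi_j\coloneqq\Omega(j)(aj)^{1-d}.
\]
The Ces\`aro means of $P(aj)$ converge to $Q(a)$. For irrational $a$ this is Weyl's equidistribution theorem, and for rational $a$ it follows from periodicity. So $X_j\coloneqq\sum_{i=1}^j(P(ai)-Q(a))=o(j)$. The sequence $(\pi_j)$ is non-increasing and finitely supported, with $\pi_1\lesssim1$. Summation by parts gives, for every $\varepsilon>0$,
\[
\Big|\sum_j\pi_j(P(aj)-Q(a))\Big|=\Big|\sum_j(\pi_j-\pi_{j+1})X_j\Big|\leq\varepsilon\sum_j\pi_j+C(\varepsilon).
\]
Finally, $\sum_j\pi_j=\int_0^\infty\Omega(t)\dd t+\mathcal O(1)$ for $d=1$, and $\sum_j\pi_j=a^{-1}\log(n\wedge m)+\mathcal O(1)$ for $d=2$. Both are $\mathcal O(R_2)$. Hence $2W=v_{n,m}+o(R_2)$.

\emph{Step 3 (The function $Q$ for $d=1$).} The function $\Psi_a(w)$ is jointly continuous and is $\mathcal O(\jb w^{-1-\beta})$, locally uniformly in $a$. Thus $a\mapsto\int\Psi_a^2$ is continuous, and $q^{-1}\sum_z\Psi_a(z/q)^2\to\int\Psi_a^2$ locally uniformly in $a$ as $q\to\infty$. The denominators of rationals tending to an irrational number diverge. So $Q$ is continuous at irrational points.

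By \eqref{eq:psi}, the Fourier transform of $\Psi_a$ is a positive multiple of $S(r)S(ar)|r|^{-1-h}$, which is positive almost everywhere. The Fourier transform $\Xi$ of $\Psi_a^2$ is a positive multiple of the convolution square of this function. It is therefore continuous, $\mathcal O(\jb r^{-1-h})$ and strictly positive everywhere. For rational $a$ with reduced denominator $q$, Poisson summation yields
\[
Q(a)=\sum_{z\in\Z}\Xi(2\pi qz)>\Xi(0)=\int_\R\Psi_a(w)^2\dd w.
\]
The right-hand side is the limit of $Q$ along irrational numbers tending to $a$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:est}}
\begin{proof}[Proof of Proposition~\ref{prop:mono}]
Let $b\geq6$. In each of the cases $a=b$ and $a=1/b$, write $\fm=n\bar\kappa Y(b)$ with
\[
Y(b)=\tfrac12m(m+1)Y_0(b)+Y_1(b),\qquad Y_0(b)=\sum_pc_pG(bp,0),\qquad Y_1(b)=\sum_{i=1}^m\mathcal E(i,i,0).
\]
By Proposition~\ref{prop:mean}, $Y\asymp m^2$. We claim that $Y_0$ and $Y_1$ are continuously differentiable, with
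\begin{equation}\label{eq:deriv}
|bY_0'(b)|\lesssim b^{-2-\beta},\qquad m^{-2}|bY_1'(b)|\lesssim\min\{m^{-1},\,b^{-(\beta\wedge1)}\}.
\end{equation}
Lemma~\ref{lem:kernel}(i) gives $|G(y,0)|+|y\partial_yG(y,0)|\lesssim y^{h-4}$ for $y\geq6$. This proves the first bound.

Let $a=b$ and put $\Lambda(y)=D_xL(y,0)$. Then $\Lambda(0)=0$ and $\Lambda'=G_\SP(\cdot,0)$. By \eqref{eq:taylor} and \eqref{eq:DxKL}, $|\Lambda(y)|\lesssim\jb y^{h-3}$. By \eqref{eq:rem},
\[
\mathcal E(i,i,0)=\frac12\sum_pc_p\Big(-|p|G_\SP(bp,0)+\frac{\Lambda(b|p|)-\Lambda(b(2i+p))}b\Big).
\]
For integers $q\geq1$ we have $b\partial_b(\Lambda(bq)/b)=qG_\SP(bq,0)-\Lambda(bq)/b=\mathcal O(b^{h-4})$, uniformly in $q$. Hence $|bY_1'(b)|\lesssim mb^{-2-\beta}$.

Let $a=1/b$. Then $\mathcal E(i,i,0)=\sum_qc_q(T_1(0,bq)+H_1(2i,bq))$, and the term $q=0$ does not depend on $b$. By \eqref{eq:T01}, $|y\partial_yT_1(0,y)|\lesssim|y|^{-\beta}$ for $|y|\geq6$. Next, $\partial_yH_1(z,y)=\frac12C_h\E[U\,Df_0(z+yU)]$ is continuous in $y$. We bound it by \eqref{eq:taylor} if $|y|<8m$, and by the estimate for $\partial_x\partial_\tau^3K$ in Lemma~\ref{lem:kernel}(i) if $|y|\geq8m$. This gives
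\[
\sum_{i=1}^m|y\partial_yH_1(2i,y)|\lesssim\begin{cases}|y|,&|y|<8m,\\m|y|^{h-3},&|y|\geq8m.\end{cases}
\]
Hence $|bY_1'(b)|\lesssim mb^{-\beta}+b\mathbf 1_{\{b<8m\}}$, which proves \eqref{eq:deriv}.

By \eqref{eq:kappa} and $a=\alpha\sqrt\vartheta$,
\begin{equation}\label{eq:elast}
\mathfrak d(\vartheta)\coloneqq\frac{\vartheta\fm'(\vartheta)}{\fm(\vartheta)}=\begin{cases}-1+\dfrac{bY'(b)}{2Y(b)},&a=b,\\[8pt]-\dfrac\beta2-\dfrac{bY'(b)}{2Y(b)},&a=1/b.\end{cases}
\end{equation}
By \eqref{eq:deriv}, $bY'(b)/Y(b)=\mathcal O(b^{-(\beta\wedge1)})$ uniformly in $n$ and $m$. It remains to choose $\alpha_*$ so that $b$ is large enough throughout $\Theta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:est}]
After thinning we may assume that $\alpha\notin(1/\alpha_*,\alpha_*)$. Propositions~\ref{prop:mean} and \ref{prop:var} give $\fv/\fm^2\asymp R_2/(nm)\to0$. Together with Proposition~\ref{prop:mono}, this yields the order of $|\fm'|/\sqrt\fv$. It also shows that $\bV/\fm(\vartheta)\to1$ in probability. By Proposition~\ref{prop:mono}, $\hat\vartheta$ is therefore consistent, and $\fm(\hat\vartheta)=\bV$ with probability tending to one. On this event,
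\[
\log\frac\bV{\fm(\vartheta)}=\log\frac{\hat\vartheta}\vartheta\,\int_0^1\mathfrak d\big(\vartheta^{1-t}\hat\vartheta^t\big)\dd t.
\]
We claim that the integral equals $\mathfrak d(\vartheta)$ up to a term that vanishes in probability. It suffices to consider subsequences along which $\alpha$ converges in $[0,\infty]$ and $m$ is either constant or divergent. We show that along each of them $\mathfrak d$ converges uniformly on $\Theta$ to a continuous function.

If $\alpha\to\infty$ or $\alpha\to0$, the limit is $-1$ or $-\beta/2$, by \eqref{eq:deriv} and \eqref{eq:elast}. Otherwise $b$ stays in a compact set. For constant $m$, the function $bY'(b)/Y(b)$ is then a fixed continuous function of $b$. For $m\to\infty$, it converges uniformly to the continuous function $bY_0'(b)/Y_0(b)$. This follows from \eqref{eq:deriv}, $Y_1=\mathcal O(m)$ and $Y_0=\bar\gamma(0,0)>0$. The claim is proved.

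Theorem~\ref{thm:main}, the delta method and Slutsky's lemma now give the central limit theorem. The last assertion follows from $nm\fv/\fm^2\to C_\V/C_\E^2$ and the limits of $\mathfrak d$ just found.
\end{proof}

\subsection{Auxiliary results}\label{sec:aux}
We use \cite[Theorem 1.2]{NP}, which states the following. Let $(F_r)$ be a sequence in a fixed Wiener chaos of order at least two with $\E[F_r^2]=1$. Then $F_r\xrightarrow{d}\mathcal N(0,1)$ if and only if $\E[F_r^4]\to3$. In that case $\E[F_r^3]\to0$, and the ratio of $d_{\mathrm{TV}}(F_r,\mathcal N(0,1))$ to $\max\{|\E[F_r^3]|,|\E[F_r^4]-3|\}$ lies between two positive constants, which may depend on the sequence. For positive quadratic forms this has a uniform version.

\begin{lemma}\label{lem:TV}
Let $F=\sum_l\xi_l(Z_l^2-1)$ be a finite sum with independent standard normal $Z_l$, coefficients $\xi_l\geq0$ and $2\sum_l\xi_l^2=1$. Then $d_{\mathrm{TV}}(F,\mathcal N(0,1))\asymp\E[F^3]$ with absolute constants.
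\end{lemma}
\begin{proof}
We have $0<\E[F^3]=8\sum_l\xi_l^3\leq4$ and $0<\E[F^4]-3=48\sum_l\xi_l^4\leq6\E[F^3]$. If the claim were false, there would be a sequence $(F_r)$ of such variables along which $d_{\mathrm{TV}}(F_r,\mathcal N(0,1))/\E[F_r^3]$ tends to $0$ or to $\infty$. We may assume that $\E[F_r^3]$ converges.

If the limit is zero, then $\E[F_r^4]\to3$, and the quoted theorem bounds the ratio from above and below. This is a contradiction. If the limit is positive, the ratio is bounded and must therefore tend to zero. Then $F_r\xrightarrow{d}\mathcal N(0,1)$, so $\E[F_r^3]\to0$, which is again a contradiction.
\end{proof}

\end{document}
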